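# Tracking the Orthogonality Penalty: A Sharp 4/3 Step Size Law for Retraction-Free Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized retraction-free gradient tracking (DRFGT) optimizes over the Stiefel manifold by tracking the sum of a relative gradient and an orthogonality penalty of weight $\lambda$. It has been run with the product $\beta=\alpha\lambda$ of step size and penalty held constant, but its theory requires $\beta=\mathcal O(\gamma^2)$, where $\gamma$ is the spectral gap. We determine the largest admissible step size in the stiff regime $\gamma\ll\beta\le 1/10$. For a fixed number of agents, it is of order $\gamma^{4/3}\beta^{-1/3}/L$ in the worst case. Below this threshold, DRFGT converges at rate $\mathcal O(1/K)$. Above it, there are $C^\infty$ problems on which two agents start at the same feasible point, stay close to each other and to the manifold, and cycle forever away from stationarity. The cause is a slow windup of the normal part of the tracker. If the penalty is applied locally instead of being tracked, step sizes of order $\gamma/L$ are admissible throughout this regime.

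## I. Introduction

We study the problem
$$\min_{x\in \mathrm{St}(d,r)} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\qquad \mathrm{St}(d,r)\triangleq\{x\in\mathbb R^{d\times r}: x^\top x=I_r\},\tag{1}$$
where agent $i$ knows only $f_i$ and communicates over a network with spectral gap $\gamma$.

Sun, Chen, Garcia and Shahrampour [1] proposed DRFGT for (1). It replaces retractions by a penalty of weight $\lambda$ and passes both the gradient and the penalty through a gradient tracker. With step size $\alpha$, the strength of one feasibility correction is $\beta=\alpha\lambda$.

To imitate a retraction, one wants $\beta$ to be a constant. The synthetic experiment of [1] uses $\beta=0.1$ on a network with $\gamma\approx0.038$. The safe step size of [1], however, forces $\beta\le\gamma^2/(20\sqrt n)$, which is about $2\times10^{-5}$ there.

This gap suggests a question: *does a strong penalty limit the step size once it is tracked?* One might expect not, since all agents share the same penalty and it only pulls them toward the manifold. We show that it does, and we find the exact order of the limit.

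**Table I.** Guarantees for decentralized retraction-free methods.

| Method | Penalty | Range of $\beta$ | Step size | Outcome |
|---|---|---|---|---|
| DRFGT [1] | tracked | $\mathcal O(\gamma^2/\sqrt n)$ | $\mathcal O(\gamma^2/(\sqrt nL))$ | $\mathcal O(1/K)$ |
| RF-EXTRA [2] | in the correction | limited by the network | constant | $\mathcal O(1/K)$ |
| PLADOS [3] | local, no tracker | $1/3$ | depends on $K$ | $\mathcal O(K^{-2/3})$ without noise |
| DRFGT (**this paper**) | tracked | $[\gamma,0.1]$ | $\le c\gamma^{4/3}\beta^{-1/3}/(nL)$ | $\mathcal O(1/K)$ |
| DRFGT (**this paper**) | tracked | $[C\gamma,0.1]$ | $\ge C\gamma^{4/3}\beta^{-1/3}/L$ | can cycle forever |
| Variant (10) (**this paper**) | local | $[\gamma,0.1]$ | $\le c\gamma/(nL)$ | $\mathcal O(1/K)$ |

### A. Contributions

- We prove that DRFGT is safe and converges for penalties as strong as $\beta=1/10$, however small the gap is (Theorem IV.5). The step size condition reads $\alpha\lesssim\gamma/((nL)^{3/4}\lambda^{1/4})$, in place of $\alpha\lesssim\gamma^2/(\sqrt n\lambda)$.
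- We prove that this condition is sharp in $\gamma$, $\lambda$ and $L$ (Theorem IV.7). The counterexample never leaves the safety region.
- We prove that the loss comes from tracking the penalty. It disappears when the penalty is moved out of the tracker (Theorem IV.8).

## II. Related Literature

### A. Optimization on Manifolds

The landing algorithm is due to Ablin and Peyré [4] and was extended to the Stiefel manifold in [5]. Zhang et al. [6] analyze a centralized version whose penalty step stays constant while the gradient step shrinks. This is the scaling that we study over a network.

### B. Decentralized Extensions of Riemannian Optimization

In Euclidean space with positive semidefinite mixing, gradient tracking admits step sizes essentially linear in $\gamma$ [7], [8]. We use its primal-dual form, which goes back to [9].

DESTINY [10], DRFGT [1] and RF-EXTRA [2] place the penalty inside the bias correction. Their analyses treat it as one more Lipschitz term, so the network limits $\beta$. PLADOS [3] applies a constant landing step locally. It has no tracker, so exact convergence requires vanishing steps. Our variant (10) combines the local correction of [3], [6] with ordinary tracking.

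The closest observation is by Wu et al. [11]. They note that a naive projected EXTRA leaves a normal component uncontrolled, which can affect later tangential updates, and they add a correction for it. We know of no earlier threshold or non-convergent orbit for this effect. The divergence examples of Hong et al. [12] rely on local gradients that are not Lipschitz, whereas ours are Lipschitz. Building a cycle first and interpolating a function afterwards is in the spirit of [13].

## III. Preliminaries

### A. Notations

For a matrix, $\|\cdot\|$ is the Frobenius norm. For a stack $a=(a_1,\dots,a_n)$, we set $\|a\|^2=\sum_i\|a_i\|^2$, $\bar a=\frac1n\sum_i a_i$ and $(\Pi a)_i=a_i-\bar a$. Products and transposes of stacks are taken agent by agent, and $n\times n$ matrices act on the agent index.

For a sequence, $\Delta a_k=a_{k+1}-a_k$ and $\hat a_k=(a_k+a_{k+1})/2$, so that $\Delta(aa')=\hat a\,\Delta a'+(\Delta a)\hat a'$. An omitted time index is $k$. The letters $c,C$ and the constants in $\mathcal O(\cdot)$ are positive and absolute.

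### B. Optimization on the Stiefel Manifold

The relative gradient and the local landing field are
$$\operatorname{grad}f_i(x)=\operatorname{skew}(\nabla f_i(x)x^\top)x,\qquad \Lambda_i(x)=\operatorname{grad}f_i(x)+\lambda x(x^\top x-I_r).$$
The safety region is $\mathrm{St}^\epsilon=\{x:\|x^\top x-I_r\|\le\epsilon\}$, and $\operatorname{Proj}(x)=x(x^\top x)^{-1/2}$.

### C. Technical Assumptions

**Assumption III.1.** The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, with $W\succeq I/2$. Its second largest eigenvalue is $1-\gamma<1$.

The ten-agent ring of [1] satisfies this assumption. The condition $W\succeq I/2$ can always be enforced by using $(3I+W)/4$. We write $A=I-W$, so that $\gamma\Pi\preceq A\preceq\Pi/2$.

**Assumption III.2.** Each $\nabla f_i$ is $L$-Lipschitz. On $\mathrm{St}(d,r)$, we have $|f_i|\le L$ and $\|\nabla f_i\|\le L$.

Since the manifold is compact, the last two bounds only fix the meaning of $L$.

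## IV. Main Results

### A. DRFGT with a Stiff Penalty

All agents start from one point of $\mathrm{St}(d,r)$ and iterate
$$x_{k+1}=Wx_k-\alpha y_k,\qquad y_{k+1}=Wy_k+\Lambda_{k+1}-\Lambda_k,\qquad y_0=\Lambda_0,\tag{2}$$
where $\Lambda_k=(\Lambda_i(x_{i,k}))_i$. This is Algorithm 1 of [1] without its idle first step. Define
$$\delta=\Delta x,\qquad M=\beta(x^\top x-I_r),\qquad g=(\alpha\operatorname{grad}f_i(x_i))_i,\qquad v=Ax+\alpha(\Lambda-y).$$
Then (2) is equivalent to
$$\delta_k=v_k-2Ax_k-x_kM_k-g_k,\qquad v_{k+1}=v_k-A^2x_k,\qquad v_0=0.\tag{3}$$
The symmetric matrices $M_i$ act as local Lagrange multipliers.

The following informal count explains the threshold; the proofs do not use it. The variable $v_i$ balances a tangent force of size $\alpha L$. When the agents move at speed $\omega$, their tangent spaces turn, and $v_i$ gains a normal part at rate $\alpha L\omega$. This part drains only through normal disagreement, which a stiff penalty suppresses, so it lasts about $\beta/\gamma^2$ steps.

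Moving for that long lowers $f$ by $\omega^2\beta/(\alpha\gamma^2)$, which is at most of order $L$. The multipliers can therefore reach $(\alpha L)^{3/2}\beta^{1/2}/\gamma$. They overpower consensus when they exceed $\gamma$, that is, when $(\alpha L)^3\beta\gtrsim\gamma^4$.

### B. Energy and Multiplier Analysis

In this subsection both assumptions hold and $\gamma\le\beta\le1/10$. We take $L=1$, which amounts to replacing $(f_i,\alpha,\lambda)$ by $(f_i/L,\alpha L,\lambda/L)$.

Let $e=\Pi x$, $N=\Pi M$ and $U=\operatorname{Proj}(\bar x)$. Define the self-adjoint operator $Pa=2\beta\hat x\operatorname{sym}(\hat x^\top a)$ and the quantities
$$b^2=\|\delta\|^2+\|Ax\|^2,\qquad D=\langle\delta,(A+P)\delta\rangle,\qquad \Gamma=n\alpha^2\|\operatorname{grad}f(U)\|^2.$$

Let $\eta$ be a sufficiently small absolute constant, on which $c$ and $C$ do not depend, and assume $\alpha\le\eta\gamma$. Call step $k$ *regular* if
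$$\|M_k\|,\|M_{k+1}\|\le\eta\gamma\qquad\text{and}\qquad\|e_k\|,\|e_{k+1}\|,\|\delta_k\|\le\eta .$$

**Lemma IV.1 (Motion of the Average).** At a regular step,

(a) $\gamma^2\sum_i\|x_i-U\|^2\le Cb^2$;

(b) $\gamma\|\delta\|^2\le C(D+\gamma\Gamma+\eta\gamma b^2)$;

(c) $n\alpha\,(f(U_{k+1})-f(U_k))\le-\Gamma/2+C\eta b^2$.

The next lemma treats the penalty as a source of damping. This is what allows $\beta\gg\gamma$.

**Lemma IV.2 (Energy).** There is a sequence $V_k$ with $V_0\le Cn\alpha^2$ such that $cb_k^2\le V_k\le C(b_k^2+\gamma^3/\beta)$ whenever $\|M_k\|\le\eta\gamma$. At a regular step,
$$\Delta V\le-D/2-c\gamma b^2+C\gamma\Gamma .$$

**Corollary IV.3.** If steps $0,\dots,K-1$ are regular, then
$$b_K^2+\sum_{k<K}\big(D_k+\gamma b_k^2+\gamma\Gamma_k\big)\le C\gamma n\alpha,\qquad \max_{k\le K}b_k^2\le C\Big(n\alpha^2+\frac{\gamma^3}{\beta}\Big).\tag{4}$$

It remains to bound what the tracker stores.

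**Lemma IV.4 (Windup).** Let $u=v-\Pi g$. At a regular step,
$$\Delta\|u\|^2\le D+C\gamma b^2+\frac{C\beta}{\gamma^2}(\alpha^2+b^2)\,b^2 .\tag{5}$$

### C. Global Convergence of DRFGT

**Theorem IV.5 (Convergence).** There is an absolute constant $c_0>0$ with the following property. Let Assumptions III.1 and III.2 hold, let $\gamma\le\beta\le1/10$, and let
$$\alpha\le\frac{c_0}{nL}\,\frac{\gamma^{4/3}}{\beta^{1/3}} .\tag{6}$$
Then every $x_{i,k}$ lies in $\mathrm{St}^{\eta\gamma/\beta}$, and for every $K\ge1$,
$$\frac1K\sum_{k<K}\Big(\|\operatorname{grad}f(U_k)\|^2+\frac{\gamma^2}{n\alpha^2}\sum_i\|x_{i,k}-U_k\|^2\Big)\le\frac{CL}{\alpha K}.\tag{7}$$

The second term in (7) controls both consensus and feasibility. The constants do not depend on $d$ or $r$.

### D. Non-convergence Above the Threshold

Consider two agents with $W=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top/2$, and let $\beta\le1/10$. Set
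$$\varepsilon=(\gamma/\beta)^{1/3},\qquad\theta=\gamma\varepsilon^3/2,$$
and choose $\omega\in[\gamma\varepsilon^2,2\gamma\varepsilon^2]$ with $2\pi/\omega$ an integer.

Suppose that the agents hold planar columns $z^+,z^-\in\mathbb C$, on which the scaled relative gradients are $\mathrm i t^\pm z^\pm$ with $t^\pm$ real. Then (3) becomes
$$\begin{aligned}z^\pm_{k+1}&=z_k^\pm\pm\big(v_k-\gamma(z_k^+-z_k^-)\big)-\big(\beta(|z_k^\pm|^2-1)+\mathrm it_k^\pm\big)z_k^\pm,\\ v_{k+1}&=v_k-\gamma^2(z_k^+-z_k^-)/2 .\end{aligned}\tag{8}$$
These forces are produced by the scaled Euclidean gradients $G^\pm=2\mathrm it^\pm z^\pm/|z^\pm|^2$. The resulting first-order change of objective value is $w_k=\sum_\pm\langle G_k^\pm,\Delta z_k^\pm\rangle$.

**Lemma IV.6 (Uphill Rotation).** For sufficiently small $\varepsilon$, there are $t_k^\pm$ for which the solution of (8) with $z_0^\pm=1$ and $v_0=0$ has the following properties.

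1. $z_k^\pm=\mathrm e^{\mathrm i\omega k}+\mathcal O(\varepsilon^2)$, $\ \Delta z^\pm=\mathcal O(\omega)$, $\ G^\pm=\mathcal O(\gamma\varepsilon)$ and $\Delta G^\pm=\mathcal O(\gamma\varepsilon\omega)$.
2. $\mathrm e^{-\mathrm i\omega k}z_k^\pm$ and $\mathrm e^{-\mathrm i\omega k}G_k^\pm$ converge, with error $\mathcal O(\mathrm e^{-\theta k/4})$.
3. $w_k=w_*+\mathcal O(\omega^2\mathrm e^{-\theta k/4})$, where $w_*=(12+\mathcal O(\varepsilon^2))\omega^2$.

Since $w_*>0$, the wound-up pair keeps moving uphill. This ascent can offset a perpetual descent in another column.

**Theorem IV.7 (Perpetual Motion).** There is an absolute constant $C_0$ with the following property. Let $C_0\gamma\le\beta\le1/10$ and
$$\alpha\ge\frac{C_0}{L}\,\frac{\gamma^{4/3}}{\beta^{1/3}} .$$
Then there are a dimension $d$, functions $f_1,f_2\in C^\infty(\mathbb R^{d\times4})$ satisfying Assumption III.2, and a starting point in $\mathrm{St}(d,4)$ such that DRFGT with $\lambda=\beta/\alpha$ satisfies
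$$\|x_{i,k}-U_k\|\le C\varepsilon^2,\qquad\|\operatorname{grad}f(U_k)\|\ge\gamma\varepsilon^2/\alpha\qquad\text{for all }i,k.\tag{9}$$
The iterates approach a non-constant periodic orbit.

The example extends to every even $n$ by duplicating the agents and using $W=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top/n$. It extends to every $r\ge4$ by adding constant columns.

Theorems IV.5 and IV.7 together show that, for fixed even $n$ and $C_0\gamma\le\beta\le1/10$, the largest step size that works on all instances is
$$\Theta\big(\gamma^{4/3}\beta^{-1/3}/L\big).$$
With the rule $\lambda=0.1/\alpha$ of [1], this is $\Theta(\gamma^{4/3}/L)$.

### E. Leaving the Penalty Out of the Tracker

The following variant has the same cost per iteration as DRFGT:
$$x_{k+1}=Wx_k-\alpha y_k-\beta x_k(x_k^\top x_k-I_r),\qquad \alpha y_{k+1}=\alpha Wy_k+\Delta g_k,\qquad\alpha y_0=g_0.\tag{10}$$

**Theorem IV.8.** Let Assumptions III.1 and III.2 hold, and let $\gamma\le\beta\le1/10$. If $\alpha\le c_0\gamma/(nL)$ for a sufficiently small absolute $c_0$, then (10), started from a common feasible point, satisfies the conclusions of Theorem IV.5.

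For fixed $n$, tracking the penalty therefore costs a factor of order at least $(\beta/\gamma)^{1/3}$ in the worst-case step size.

## V. Conclusion

A tracked orthogonality penalty lets DRFGT store normal forces for a long time. We found the step size at which these forces can defeat descent, proved convergence below it, and showed that a local penalty removes the restriction.

The dependence on $n$ has not been optimized. The counterexample uses $r\ge4$ and a large dimension, and we do not claim that its orbit is attracting. The threshold for $r\le3$, and for PCA objectives, remains open.

## Appendix

### A. Useful Lemmas and Inequalities

We use the following standard facts, with $L=1$. On $\mathrm{St}^{1/2}$, the maps $\operatorname{grad}f_i$ are bounded by $C$ and $C$-Lipschitz, and $\|x-\operatorname{Proj}x\|\le\|x^\top x-I_r\|$. The binomial series bounds the first two derivatives of $\operatorname{Proj}$ there by $C$. Hence $\tilde f=f\circ\operatorname{Proj}$ has a $C$-Lipschitz gradient along segments in $\mathrm{St}^{1/2}$.

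At a feasible $U$, put $\Omega=\operatorname{skew}(U^\top\nabla f)$ and $\Xi=(I-UU^\top)\nabla f$. Then $\nabla\tilde f=U\Omega+\Xi$ and $\operatorname{grad}f=U\Omega+\Xi/2$. Both are tangent, and
$$\langle\nabla\tilde f,\operatorname{grad}f\rangle\ge\|\operatorname{grad}f\|^2,\qquad\|\nabla\tilde f\|\le2\|\operatorname{grad}f\|.\tag{11}$$

Expanding $x_i=\bar x+e_i$ in the definition of $M$ gives
$$\bar x^\top\bar x-I_r=\bar M/\beta-\overline{e^\top e},\qquad 2\operatorname{sym}(\bar x^\top e)=N/\beta-\Pi(e^\top e).\tag{12}$$

Since $\Delta M=2\beta\operatorname{sym}(\hat x^\top\delta)$, we have $\hat x\,\Delta M=P\delta$. With $R=\delta\hat M+\Delta g$, a regular step therefore satisfies
$$\Delta(xM+g)=P\delta+R,\qquad0\preceq P\preceq I/4,\qquad\|R\|\le C\eta\gamma\|\delta\|.\tag{13}$$

**Lemma A.1.** If the stacks $a,a'$ have zero mean, then $\|A(aa')\|\le4\|Aa\|\|Aa'\|/\gamma$.

*Proof.* For arbitrary stacks,
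$$(A(aa'))_i=a_i(Aa')_i+(Aa)_ia_i'-\sum_jW_{ij}(a_i-a_j)(a_i'-a_j').\tag{14}$$
By Cauchy–Schwarz, the last stack has norm at most $2\langle a,Aa\rangle^{1/2}\langle a',Aa'\rangle^{1/2}$. Now use $\|a\|\le\|Aa\|/\gamma$ and $\langle a,Aa\rangle\le\|Aa\|^2/\gamma$, and likewise for $a'$. ∎

**Lemma A.2.** Let $S>0$. Suppose finitely many triples $(X_k,F_k,G_k)$, with distinct points $X_k$ in a Euclidean space, satisfy
$$|G_k-G_l|\le S|X_k-X_l|,\qquad|F_l-F_k-\langle G_k,X_l-X_k\rangle|\le S|X_k-X_l|^2 .$$
Then some $C^\infty$ function with $8S$-Lipschitz gradient has value $F_k$ and gradient $G_k$ at each $X_k$.

*Proof.* The theorem of Wells [14] (see also [15]) gives an interpolant with $S'$-Lipschitz gradient provided that, for all $k,l$,
$$F_l\le F_k+\tfrac12\langle G_k+G_l,X_l-X_k\rangle+\tfrac{S'}4|X_k-X_l|^2-\tfrac1{4S'}|G_k-G_l|^2 .$$
This holds with $S'=7S$. Mollify the interpolant, and repair the finitely many values and gradients by bump functions with fixed supports. The repair tends to zero in $C^2$ with the mollification radius. ∎

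### B. Proofs in Section IV-B

**Proof of Lemma IV.1.** By (12), $\|\bar x-U\|\le2\eta$ and
$$\gamma\|\bar x-U\|\le\|\bar M\|+b/\sqrt n.\tag{15}$$
Averaging (3) gives $\bar\delta=-\overline{xM}-\bar g$. Write this as
$$\bar\delta=-U\bar M-\alpha\operatorname{grad}f(U)+\mathrm{err}.$$
Then
$$\|\mathrm{err}\|\le\|\bar x-U\|\|\bar M\|+\frac{\|e\|\|M\|}n+C\alpha\Big(\|\bar x-U\|+\frac{\|e\|}{\sqrt n}\Big)\le C\eta\Big(\|\bar M\|+\frac b{\sqrt n}\Big).$$
Applying $\operatorname{sym}(U^\top\cdot)$ to $\bar\delta$ removes the gradient term, so
$$\sqrt n\|\bar M\|\le2\sqrt n\|\operatorname{sym}(U^\top\bar\delta)\|+C\eta b\le Cb,\qquad\sqrt n\|\mathrm{err}\|\le C\eta b.\tag{16}$$
Together with (15) and $\gamma\|e\|\le b$, this proves (a).

Since $\|\hat x_i-U\|\le4\eta$,
$$n\|\operatorname{sym}(U^\top\bar\delta)\|^2\le\sum_i\|\operatorname{sym}(U^\top\delta_i)\|^2\le\langle\delta,P\delta\rangle/\beta+C\eta^2b^2 .$$
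By (16), $n\|\bar\delta\|^2\le C(\langle\delta,P\delta\rangle/\beta+\Gamma+\eta^2b^2)$. Also $\gamma\|\Pi\delta\|^2\le\langle\delta,A\delta\rangle$ and $\gamma\le\beta$. This proves (b).

Finally,
$$f(U_{k+1})-f(U_k)\le\langle\nabla\tilde f(U),\bar\delta\rangle+C\big(\|\bar x-U\|+\|\bar\delta\|\big)\|\bar\delta\|.$$
Multiply by $n\alpha$. By (11) and (16), the first term is at most $-\Gamma+C\eta b\sqrt\Gamma$. By (15), (16) and $\alpha\le\eta\gamma$, the second is at most $C\eta b^2$. This proves (c). ∎

**Proof of Lemma IV.2.** Differencing (3) and using (13) gives
$$\delta_{k+1}+A^2x_{k+1}=(W^2-P)\delta_k-R.\tag{17}$$
Let $E_k=\|\delta_k\|^2-\|A\delta_k\|^2+\|Ax_{k+1}\|^2$, so that $cb^2\le E\le Cb^2$. Expanding $x_{k+2}=x_{k+1}+\delta_{k+1}$ shows that
$$E_{k+1}\le\|\delta_{k+1}+A^2x_{k+1}\|^2+\|Ax_{k+1}\|^2 .$$
Since $0\preceq W^2-P\preceq I$ and $2A^2\preceq A$, we have
$$(W^2-P)^2\preceq W^2-P\preceq I-A^2-(A+P).$$
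Hence (17) yields
$$\Delta E\le-D+C\eta\gamma\|\delta\|^2.\tag{18}$$

To obtain dissipation in $Ax$, put $Y=2e^\top e-\Pi(e^\top e)$ and
$$H=\langle e,\delta\rangle+\tfrac12\langle e,(I-W^2)e\rangle+\frac{\|N\|^2}{4\beta}+\tfrac12\langle Y,M\rangle .$$
By (12), $2\operatorname{sym}(x^\top e)=N/\beta+Y$. Rewrite (17) as
$$\Delta\delta+(I-W^2)\delta+\hat x\,\Delta M=-A^2x_{k+1}-R,$$
and pair it with $e_{k+1}=\hat e+\Pi\delta/2$. Up to $\mathcal O(\|\delta\|^2)$, the three terms on the left become $\Delta\langle e,\delta\rangle$, then $\frac12\Delta\langle e,(I-W^2)e\rangle$, and
$$\tfrac12\langle\hat N/\beta+\hat Y,\Delta M\rangle=\Delta\Big(\frac{\|N\|^2}{4\beta}+\tfrac12\langle Y,M\rangle\Big)-\tfrac12\langle\Delta Y,\hat M\rangle .$$
Both $|\langle\Delta Y,\hat M\rangle|$ and $|\langle e_{k+1},R\rangle|$ are at most $C\eta\gamma(\|e\|+\|\delta\|)\|\delta\|\le C\eta b^2$. Therefore
$$\Delta H\le-\|Ax_{k+1}\|^2+C\|\delta\|^2+C\eta b^2\le-b^2/4+C\|\delta\|^2.\tag{19}$$

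When $\|M\|\le\eta\gamma$, we also have $|\gamma H-\gamma\|N\|^2/(4\beta)|\le Cb^2$. Set $V=E+\kappa\gamma H$, choosing first $\kappa$ and then $\eta$ small. The two-sided bound on $V$ follows. The bound on $\Delta V$ follows from (18), (19) and Lemma IV.1(b). Finally, $V_0=\|g_0\|^2\le Cn\alpha^2$. ∎

**Proof of Corollary IV.3.** Add $C_1\gamma$ times Lemma IV.1(c) to the bound on $\Delta V$, where $C_1$ is a large absolute constant. For small $\eta$,
$$\Delta\big(V+C_1\gamma n\alpha f(U)\big)\le-c(D+\gamma b^2+\gamma\Gamma).$$
Summing and using $|f(U)|\le1$ gives the first bound. Since $\Gamma\le Cn\alpha^2$, Lemma IV.2 also gives
$$V_{k+1}\le(1-c\gamma)V_k+C\gamma(n\alpha^2+\gamma^3/\beta),$$
which implies the second. ∎

**Proof of Lemma IV.4.** Since $\bar v=0$, (3) gives
$$u=\Pi\delta+2Ax+\Pi(xM),\qquad\Delta u=-A^2x-\Pi\Delta g .$$
In particular, $\|u\|\le C(b+\|AN\|/\gamma)$ and
$$\Delta\|u\|^2\le-2\langle u,A^2x\rangle+2\|A^2x\|^2+C\alpha b\|u\|+C\alpha^2b^2 .$$
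Because $A\preceq I/2$,
$$-2\langle\delta+2Ax,A^2x\rangle+2\|A^2x\|^2\le\langle\delta,A\delta\rangle-2\langle x,A^3x\rangle\le D.$$

Next split $xM=\bar xM+e\bar M+eN$. By (12) and Lemma A.1,
$$\begin{aligned}-2\langle\bar xM,A^2x\rangle&=-\|AN\|^2/\beta+\langle AN,A(e^\top e)\rangle\le-\|AN\|^2/\beta+4\|AN\|b^2/\gamma,\\|\langle e\bar M,A^2x\rangle|&\le\eta\gamma b^2,\qquad|\langle eN,A^2x\rangle|\le4\|AN\|b^2/\gamma .\end{aligned}$$
Altogether,
$$\Delta\|u\|^2\le D+C\gamma b^2-\|AN\|^2/\beta+C\|AN\|(\alpha b+b^2)/\gamma .$$
Maximizing over $\|AN\|$ proves (5). ∎

### C. Proofs in Section IV-C

**Proof of Theorem IV.5.** Take $L=1$ and $c_0\le\eta$, so that $n\alpha\le c_0\gamma$. We show by induction that every step is regular.

Suppose that steps $0,\dots,K-1$ are regular, where $K\ge0$. Then $\|M_K\|\le\eta\gamma$. Summing (5) and using (4) and (6) gives
$$\|u_K\|^2+b_K^2\le C\big(\gamma n\alpha+\beta n^2\alpha^3/\gamma^2\big)\le Cc_0\gamma^2 .$$
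By (3),
$$x_KM_K=u_K-(I-\Pi)g_K-\delta_K-2Ax_K .$$
The singular values of each $x_{i,K}$ are at least $1/2$, so $\|M_K\|\le C\sqrt{c_0}\,\gamma$.

Moreover, $\|\delta_K\|\le b_K$, $\ \|M_{K+1}\|\le\|M_K\|+Cb_K$, and $\|e_K\|,\|e_{K+1}\|\le2b_K/\gamma$. Thus step $K$ is regular once $c_0$ is small in terms of $\eta$.

Regularity gives the safety claim. The bound (7) follows from (4) and Lemma IV.1(a). ∎

### D. Proofs in Section IV-D

We repeatedly use
$$\gamma=\beta\varepsilon^3,\qquad\omega\asymp\beta\varepsilon^5,\qquad\theta\asymp\varepsilon\omega,\qquad\omega^2/\theta\asymp\gamma\varepsilon .$$

**Proof of Lemma IV.6.** We prescribe the angles of $z^\pm$ and solve (8) for the radii and the forces.

*Step 1: the angles.* Fix a smooth $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $s_k=2\chi(\theta k)$ for $k\in\mathbb Z$. Define real $a_k,\psi_k$ by
$$\mathrm e^{\mathrm i\omega}(s_{k+1}+\mathrm ia_{k+1})=(1-\theta)s_k+\mathrm ia_k-\mathrm i\gamma\psi_k .\tag{20}$$
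Explicitly,
$$a_{k+1}\sin\omega=s_{k+1}\cos\omega-(1-\theta)s_k,\qquad\gamma\psi_k=a_k-a_{k+1}\cos\omega-s_{k+1}\sin\omega .$$
Since $\Delta^js=\mathcal O(\theta^j)$ for $j\le4$, we obtain, for $j=0,1,2$,
$$\Delta^ja=\mathcal O(\varepsilon\theta^j),\qquad\Delta^j\psi=\mathcal O(\varepsilon^2\theta^j),\qquad\gamma\psi=-\omega(s+\mathcal O(\varepsilon^2)).\tag{21}$$
The sequences $s,a,\psi$ vanish at $k=0$ and are constant for $k\ge k_1\triangleq\lceil2/\theta\rceil+1$.

Put
$$z_k^\pm=\rho_k^\pm\mathrm e^{\mathrm i(\omega k\pm\psi_k)},\quad v_k=\gamma\mathrm e^{\mathrm i\omega k}Z_k,\quad\phi^\pm=\omega\pm\Delta\psi,\quad Q=\tfrac12(\rho^+\mathrm e^{\mathrm i\psi}-\rho^-\mathrm e^{-\mathrm i\psi}).$$
Then (8) is equivalent to
$$\mathrm e^{\mathrm i\omega}Z_{k+1}=Z-\gamma Q,\tag{22}$$
$$\rho^\pm_{k+1}\cos\phi^\pm=\rho^\pm-\beta((\rho^\pm)^2-1)\rho^\pm\pm\gamma\operatorname{Re}\big((Z-2Q)\mathrm e^{\mp\mathrm i\psi}\big),\tag{23}$$
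$$t^\pm\rho^\pm=\pm\gamma\operatorname{Im}(Z\mathrm e^{\mp\mathrm i\psi})\mp\gamma\rho^\mp\sin2\psi-\rho^\pm_{k+1}\sin\phi^\pm.\tag{24}$$
We run (22) and (23) from $Z_0=0$ and $\rho_0^\pm=1$, and define $t^\pm$ by (24).

*Step 2: contraction.* Introduce coordinates $(\zeta,\xi^+,\xi^-)\in\mathbb C\times\mathbb R^2$ by
$$Z=s+\mathrm ia+\zeta,\qquad\rho^\pm=1+\varepsilon^3\big(\xi^\pm\pm\tfrac12\operatorname{Re}Z\big).$$
They start at zero. Write $[\mu]$ for a function of these coordinates whose size and Lipschitz constant on the unit ball are $\mathcal O(\mu)$. Then
$$\gamma Q=\theta(\operatorname{Re}Z+\xi^+-\xi^-)+\mathrm i\gamma\psi+[\theta\varepsilon^2],\qquad\Delta Z=[\omega],$$
and (23) gives $\Delta\rho^\pm=\varepsilon^3(-2\beta\xi^\pm+[\beta\varepsilon^2])$. Subtracting (20) from (22), we obtain
$$\begin{aligned}\zeta_{k+1}&=B\zeta-\theta\mathrm e^{-\mathrm i\omega}(\xi^+-\xi^-)+[\theta\varepsilon^2],\\\xi^\pm_{k+1}&=(1-2\beta)\xi^\pm+[\beta\varepsilon^2],\end{aligned}\tag{25}$$
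where $B\zeta=\mathrm e^{-\mathrm i\omega}(\zeta-\theta\operatorname{Re}\zeta)$.

As a map of $\mathbb R^2$, $B$ has determinant $1-\theta$. The quadratic form
$$|\zeta|_*^2\triangleq-\det(\zeta,B\zeta)/\sin\omega=(1+\mathcal O(\varepsilon))|\zeta|^2$$
therefore satisfies $|B\zeta|_*^2=(1-\theta)|\zeta|_*^2$.

Use the norm $\max(|\zeta|_*,20|\xi^+|,20|\xi^-|)$. The first line of (25) has Lipschitz constant at most $1-\theta/4$ and moves the origin by $\mathcal O(\theta\varepsilon^2)$. The second has Lipschitz constant at most $1-\beta$ and moves the origin by $\mathcal O(\beta\varepsilon^2)$. Hence a ball of radius $C\varepsilon^2$ is invariant.

For $k\ge k_1$ the map does not depend on $k$. The coordinates thus converge, with error $\mathcal O(\varepsilon^2\mathrm e^{-\theta k/4})$. This proves property 2.

*Step 3: the forces.* We now have
$$\rho^\pm=1+\mathcal O(\varepsilon^3),\quad\Delta\rho^\pm=\mathcal O(\omega),\quad\operatorname{Re}Z=s+\mathcal O(\varepsilon^2),\quad\operatorname{Im}Z=\mathcal O(\varepsilon).$$
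By (25), $\Delta\zeta=\mathcal O(\omega\varepsilon^2)$, so $\Delta Z=\mathcal O(\varepsilon\omega)$. Then (21) and (24) give $t^\pm=\mathcal O(\gamma\varepsilon)$ and $\Delta t^\pm=\mathcal O(\gamma\varepsilon\omega)$. Property 1 follows.

Summing (24) over the two signs gives
$$\sum_\pm t^\pm\rho^\pm=-2\gamma\operatorname{Re}Z\,\sin\psi-2\omega+\mathcal O(\omega\varepsilon^3)=2\omega\big(s^2-1+\mathcal O(\varepsilon^2)\big).$$
Since $\sin\phi^\pm=\omega(1+\mathcal O(\varepsilon^3))$,
$$w_k=\sum_\pm2t^\pm\frac{\rho^\pm_{k+1}}{\rho^\pm}\sin\phi^\pm=4\omega^2\big(s_k^2-1+\mathcal O(\varepsilon^2)\big).$$
For $k\ge k_1$ we have $s_k=2$, and $w_k$ is a fixed $\mathcal O(\gamma\omega)$-Lipschitz function of the coordinates. As $\gamma\omega\varepsilon^2\le\omega^2$, property 3 follows for these $k$. For $k<k_1$ it follows from $w_k=\mathcal O(\omega^2)$. ∎

**Proof of Theorem IV.7.** Split $\mathbb R^d$ into four orthogonal blocks, and consider matrices whose $j$th column lies in the $j$th block. If $\alpha f_i$ depends only on these four components, then DRFGT preserves this structure. For a column $z$ with partial gradient $G$, the corresponding column of $\alpha\Lambda_i$ is
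$$\tfrac12\big(|z|^2G-\langle G,z\rangle z\big)+\beta(|z|^2-1)z.\tag{26}$$

The first two columns will be $(z_k^+,z_k^-)$ for agent 1 and $(z_k^-,z_k^+)$ for agent 2. The agents will share the last two columns, $m_k$ and $h_k$. Let $T$ be a large multiple of $2\pi/\omega$. No constant below depends on $T$.

*Step 1: a column that always descends.* Let $J=3T\omega/\pi$ and
$$\ell_k=J^{-1/2}(\mathrm e^{2\pi\mathrm ijk/T})_{j=1}^J\in\mathbb C^J .$$
Then $|\Delta\ell_k|^2$ is a constant in $[11\omega^2,36\omega^2]$, and $|\Delta^2\ell_k|\le36\omega^2$. Moreover,
$$|\ell_k-\ell_l|\ge c\min\{1,\ \omega\operatorname{dist}(k-l,T\mathbb Z)\}.\tag{27}$$
To see this, write $|\ell_k-\ell_l|^2=\frac2J\sum_j(1-\cos j\tau)$, where $\tau=2\pi\operatorname{dist}(k-l,T\mathbb Z)/T$. If $J\tau\le2\pi$, keep the terms with $j\le J/2$ and use $1-\cos j\tau\ge2(j\tau/\pi)^2$. Otherwise use $|\sum_j\cos j\tau|\le\pi/\tau\le J/2$.

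Define $\varphi\in(0,\pi/2)$ by $2\sin^2\varphi=w_*$. Choose $\mu\in[1/3,1)$ so that consecutive unit vectors $p_k=(\sqrt{1-\mu^2},\mu\ell_k)$ make the angle $\varphi$. Let
$$\varrho_0=1,\qquad\varrho_{k+1}\cos\varphi=\varrho_k-\beta(\varrho_k^2-1)\varrho_k .$$
Near $1$, this map has derivative in $[1/2,1-\beta]$. Thus $\varrho_k$ increases to $1+\mathcal O(\omega^2/\beta)$, with $\Delta\varrho_k=\mathcal O(\omega^2(1-\beta)^k)$. Set
$$m_k=\varrho_kp_k,\qquad G^m_k=-2\varrho_{k+1}\varrho_k^{-2}(p_{k+1}-p_k\cos\varphi).$$
By (26), a landing step with gradient $G_k^m$ takes $m_k$ exactly to $m_{k+1}$. Also $G^m=\mathcal O(\omega)$, $\ \Delta G^m=\mathcal O(\omega^2)$, and
$$\langle G_k^m,\Delta m_k\rangle=-(\varrho_{k+1}/\varrho_k)^2w_* .$$

*Step 2: interpolation.* Let $X_k=(z_k^+,z_k^-,m_k)$ and $G_k=(G_k^+,G_k^-,G_k^m)$. They approach $T$-periodic sequences $X_k^*,G_k^*$ with error $\mathcal O(\mathrm e^{-\theta k/4})$.

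The ascent and the descent cancel in the limit, so $\langle G_k,\Delta X_k\rangle=\mathcal O(\omega^2\mathrm e^{-\theta k/4})$. Define
$$F_k=-\sum_{j\ge k}\langle G_j,\Delta X_j\rangle=\mathcal O(\gamma\varepsilon\,\mathrm e^{-\theta k/4}).$$

The triples $(X_k,F_k,G_k)$ with $0\le k\le T/2$ satisfy Lemma A.2 with $S=C\gamma\varepsilon$. Indeed, (27) gives $|X_k-X_l|\ge c\min\{1,\omega|k-l|\}$. If $\omega|k-l|\ge1$, it suffices that $F$ and $G$ are $\mathcal O(\gamma\varepsilon)$. Otherwise $|G_k-G_l|\le C\gamma\varepsilon\omega|k-l|$, and summing over the steps between $k$ and $l$ gives
$$|F_l-F_k-\langle G_k,X_l-X_k\rangle|=\Big|\sum_j\langle G_j-G_k,\Delta X_j\rangle\Big|\le C\gamma\varepsilon\omega^2|k-l|^2 .$$
Let $F^{(1)}$ be the resulting interpolant.

Since $\langle G_k^*,\Delta X_k^*\rangle=0$, the same argument along the shorter arc applies to the $T$ triples $(X_k^*,0,G_k^*)$. Let $F^{(2)}$ be their interpolant. Both functions have $C^2$ norm $\mathcal O(\gamma\varepsilon)$ on the ball of radius $4$.

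*Step 3: a column that records time.* Let $h_0=\mathrm e^{\mathrm i\pi/4}$ and $\Psi(h)=\frac2{3T}(\operatorname{Im}h)^3$. By (26), landing steps for $\Psi$ are
$$h_{k+1}=h_k\Big(1-\beta(|h_k|^2-1)-\tfrac{\mathrm i}T(\operatorname{Im}h_k)^2\operatorname{Re}h_k\Big).$$
For large $T$, induction gives $0\le|h_k|^2-1\le C/(\beta T^2)$. It also shows that $\vartheta_k=\arg h_k$ stays positive, with $\vartheta_k-\vartheta_{k+1}\asymp\vartheta_k^2/T$. Hence $\vartheta_k\asymp T/(T+k)$, and
$$|h_k-h_l|\ge c/k^2\qquad\text{for }k>T/4,\ l\ne k.\tag{28}$$

Also, $\operatorname{Im}h_k-\operatorname{Im}h_l\ge c$ whenever $k\le T/4$ and $l\ge T/2$. So there is a smooth $\chi_1(h)$, with $C^2$ norm $\mathcal O(1)$, that equals $1$ near the former points and $0$ near the latter.

*Step 4: the objective.* Take
$$\chi_1(h)F^{(1)}(X)+(1-\chi_1(h))F^{(2)}(X)+\Psi(h),$$
and multiply it by a radial cutoff that equals $1$ on the ball of radius $3$ and vanishes outside radius $4$. For large $T$, the result has $C^2$ norm $\mathcal O(\gamma\varepsilon)$.

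Let $r_k$ be the desired gradient $(G_k,\nabla\Psi(h_k))$ minus the gradient of this function at $\tilde X_k=(X_k,h_k)$. By Step 2, $r_k=0$ for $k\le T/4$, and $r_k=\mathcal O(\mathrm e^{-\theta k/4})$ afterwards.

For each $k>T/4$, add the function $\langle r_k,\cdot-\tilde X_k\rangle$ multiplied by a radial bump of radius $c/(2k^2)$ that equals $1$ near $\tilde X_k$. By (28), this corrects the gradient at $\tilde X_k$ and affects no other iterate.

The $C^j$ norm of the $k$th correction is at most $C_jk^{2j}\mathrm e^{-\theta k/4}$. The series therefore converges in every $C^j$, and its $C^2$ norm tends to zero as $T\to\infty$. For large $T$ we obtain $F\in C^\infty$ with $C^2$ norm at most $C\gamma\varepsilon$ and
$$\nabla F(\tilde X_k)=(G_k,\nabla\Psi(h_k))\qquad\text{for all }k\ge0 .$$

Set
$$f_1(z,z',m,h)=F(z,z',m,h)/\alpha,\qquad f_2(z,z',m,h)=F(z',z,m,h)/\alpha .$$
Assumption III.2 holds because $\alpha L\ge C_0\gamma\varepsilon$. The sequences
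$$x_{1,k}=(z_k^+,z_k^-,m_k,h_k),\qquad x_{2,k}=(z_k^-,z_k^+,m_k,h_k)$$
start at the same feasible point and solve (3). In the first column, (3) is (8). In the second, it is (8) with the agents exchanged. In the last two, $Ax$ and $v$ vanish, and (3) is a landing step. These sequences are therefore the DRFGT iterates. They approach a periodic orbit because $h_k\to1$.

Both iterates lie within $C\varepsilon^2$ of the feasible point $(\mathrm e^{\mathrm i\omega k},\mathrm e^{\mathrm i\omega k},p_k,h_k/|h_k|)$. This gives the first bound in (9).

The third column of $\alpha\operatorname{grad}f_i(x_{i,k})$ is the same for both agents and has norm $\varrho_{k+1}\sin\varphi\ge2\omega$. Since $\alpha\operatorname{grad}f_i$ is $C\gamma\varepsilon$-Lipschitz on $\mathrm{St}^{1/2}$,
$$\alpha\|\operatorname{grad}f(U_k)\|\ge2\omega-C\gamma\varepsilon^3\ge\gamma\varepsilon^2 .\qquad∎$$

### E. Proofs in Section IV-E

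**Proof of Theorem IV.8.** Take $L=1$ and put $q=\alpha\Pi y$. Since $\alpha\bar y=\bar g$, (10) reads
$$\delta=-Ax-q-(I-\Pi)g-xM.\tag{29}$$
The average obeys the same equation as before, so Lemma IV.1 still holds. At a regular step, (13) gives
$$\delta_{k+1}=(I-A-P)\delta+Aq-R,\qquad q_{k+1}=Wq+\Pi\Delta g .$$

We have
$$2\langle\delta,Aq\rangle\le\tfrac14D+4\langle q,Aq\rangle,\qquad\|(A+P)\delta-Aq\|^2\le\tfrac98D+\tfrac32\langle q,Aq\rangle .$$
It follows that
$$\begin{aligned}\Delta\|\delta\|^2&\le-D/2+7\langle q,Aq\rangle+C\eta\gamma\|\delta\|^2,\\\Delta\|q\|^2&\le-\tfrac12\langle q,Aq\rangle+C\eta\gamma\|\delta\|^2 .\end{aligned}$$
Thus $V'=\|\delta\|^2+16\|q\|^2$ satisfies $\Delta V'\le-D/2-\gamma\|q\|^2+C\eta\gamma\|\delta\|^2$.

Apply (14) to $x^\top x$. Whenever $\|M\|\le\eta\gamma$, this gives
$$\langle Ax,xM\rangle\ge\frac{\langle M,AM\rangle}{2\beta}-\eta\gamma\langle x,Ax\rangle\ge-\eta\|Ax\|^2 .$$
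Pairing (29) with $Ax$ then yields $\|Ax\|\le2(\|\delta\|+\|q\|)$, so $b^2\le CV'$. Together with Lemma IV.1(b), we get
$$\Delta V'\le-c\gamma b^2+C\gamma\Gamma .$$

Also $V_0'\le Cn\alpha^2$. As in Corollary IV.3, if steps $0,\dots,K-1$ are regular, then
$$V_K'+\gamma\sum_{k<K}(b_k^2+\Gamma_k)\le C\gamma n\alpha\le Cc_0\gamma^2 .$$
Now (29) gives $\|M_K\|\le C\sqrt{c_0}\,\gamma$ directly, without a windup estimate. The induction and the bound (7) follow as in Theorem IV.5. ∎
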